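# Near-Optimal Boltzmann Machine Representations for Arbitrary Stabilizer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) can represent every $n$-qubit stabilizer state. The best general constructions use $O(n^2)$ hidden neurons with finite weights, or $n-1$ hidden neurons with diverging weights, while entanglement forces at most $n/2$. We give polynomial-time constructions with $n-1$ hidden neurons and finite weights, and with $n-\frac12\log_2 n+O(1)$ hidden neurons and diverging weights. For CSS states, $n-\Omega(\sqrt n)$ hidden neurons with finite weights suffice. We then exhibit code states that require $n-o(n)$ hidden neurons in every numerically stable RBM, so the optimal hidden-neuron density of such machines is exactly one. Finally, with no restriction on the parameters, we prove that $(\frac12+o(1))n^2/\log_2 n$ connections are necessary and sufficient for almost all stabilizer states.

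## I. Introduction

Since the work of Carleo and Troyer [1], the restricted Boltzmann machine (RBM) has become a standard ansatz for many-body wave functions. Its cost is set by the numbers of hidden neurons and connections. It is therefore natural to ask how small these numbers can be for a given class of states.

Stabilizer states are a basic test case. After constructions for the toric code [2] and for graph states [3,4], Zhang, Jia, Wu and Guo [5] represented an arbitrary stabilizer state exactly with at most $p(p-1)/2+n-p$ hidden neurons, where $2^p$ is the size of its support. Lu, Gao and Duan [6] also treated general stabilizer states. Pei and Clark [7] reduced the count to $n-1$ by using neurons whose weights tend to infinity. To our knowledge this is the best bound so far. All these constructions guarantee only $O(n^2)$ connections.

Less is known about lower bounds. An RBM state with $M$ hidden neurons is a sum of $2^M$ product states, so its entanglement across a cut is at most $M$ bits. No cut has more than $n/2$ bits, and this argument leaves a factor of two undecided.

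In this work we improve the upper bound for both finite and diverging weights. We close the factor of two for machines whose parameters are not extremely large or extremely finely tuned. We also determine the number of connections of a typical stabilizer state, including the leading constant.

Section II fixes the definitions and states the results, and Section III recalls the standard form of a code state. The constructions are in Section IV and the lower bound is in Section V. Section VI treats connections, and Section VII lists what remains open.

## II. Preliminary Notions

An RBM with $n$ visible and $M$ hidden neurons defines the amplitudes

$$
\Psi(v)=e^{a\cdot v}\prod_{j=1}^M F_j(v),\qquad F_j(v)=1+\exp\Big(b_j+\sum_i W_{ij}v_i\Big),\qquad v\in\{0,1\}^n, \tag{1}
$$

where all parameters are complex. A *connection* is a nonzero $W_{ij}$. Substituting $1-v_i$ for $v_i$ preserves the form (1), up to a constant, and preserves the connections. Logarithms without a subscript are natural.

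A machine is an *exact representation* of $\psi$ if $\Psi$ is a nonzero multiple of $\psi$. A sequence of machines of the same size whose states converge to $\psi$, up to scalar factors, is a *limit representation*. The construction of Ref. [7] is of the second kind. A third notion describes machines that can be used at finite precision.

**Definition.** A machine is a *$B$-stable representation* of $\psi$ if the following hold.

1. $|\mathrm{Re}\,W_{ij}|\le B$ and $|\mathrm{Re}\,a_i|,|\mathrm{Re}\,b_j|\le nB$.
2. Its fidelity with $\psi$ is at least $1-n^{-2}$ whenever the real and imaginary parts of the hidden biases are shifted by at most $e^{-B}$ each.

The imaginary parts and the connectivity are unrestricted, and the condition weakens as $B$ grows.

A stabilizer state is the common $+1$ eigenvector of $n$ independent commuting Pauli operators. As in Ref. [5], a basis state of a stabilizer code is specified by adding logical operators to the generators. The state is *CSS* if the generators can be chosen to be purely of $X$ type or $Z$ type.

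**Problem.** How many hidden neurons, and how many connections, are needed to represent an $n$-qubit stabilizer state?

**Theorem 1.** *Let $n\ge3$. The following machines can be computed from the stabilizer generators in polynomial time.*

*(a) Every stabilizer state has an exact representation with at most $n-1$ hidden neurons and all parameters in $\frac{\mathrm i\pi}2\mathbb Z$.*

*(b) For CSS states, such a representation exists with at most $n-\frac14\sqrt n+2$ hidden neurons.*

*(c) Every stabilizer state has a limit representation with at most $n-\frac12\log_2n+O(1)$ hidden neurons. For large $n$ it has a $(6\log n)$-stable representation of the same size.*

**Theorem 2.** *For all large $n$ and $\log n\le B\le\sqrt n$, there is an explicit CSS state for which every $B$-stable representation has*

$$M\ge n-O\big(n^{5/6}B^{1/3}\log n\big).$$

Thus, for fixed $\varepsilon>0$ and $6\log n\le B\le n^{1/2-\varepsilon}$, the least number of hidden neurons that suffices for $B$-stable representations of all stabilizer states is $(1-o(1))n$.

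**Theorem 3.** *For a uniformly random $n$-qubit stabilizer state, with probability $1-o(1)$, the least number of connections in an exact representation is*

$$\Big(\frac12+o(1)\Big)\frac{n^2}{\log_2n}.$$

*The lower bound also holds for limit representations.*

## III. Standard Form of Stabilizer Code States

Gaussian elimination on the check matrix gives the following description [5,8]. The support of a stabilizer state is an affine subspace $A\subseteq\mathbb F_2^n$ of some dimension $p$. After relabeling, the first $p$ bits $x$ of $v\in A$ determine the others. Up to a constant,

$$
\psi(v)=\mathbf 1_A(v)\;\mathrm i^{\,c\cdot x}\,(-1)^{\sum_{j<k}\Gamma_{jk}x_jx_k}. \tag{2}
$$

Here $c\in\mathbb Z_4^p$, and $\Gamma$ is the adjacency matrix of a graph on $p$ vertices. For fixed $A$, the pairs $(c,\Gamma)$ correspond bijectively to the stabilizer states with support $A$. CSS states have $\Gamma=0$.

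The factor $\mathrm i^{c\cdot x}$ is produced by visible biases. For the other factors we use three kinds of hidden neuron, each specified by a binary vector $w$.

A *check neuron* $1\pm(-1)^{w\cdot v}$ imposes one parity constraint.

A *clique neuron* has the factor

$$
1+\mathrm i(-1)^{w\cdot v}=(1+\mathrm i)\,(-\mathrm i)^{w\cdot v}\,(-1)^{\sum_{j<k}w_jw_kv_jv_k}. \tag{3}
$$

Here $w\cdot v$ is an integer, and the identity holds because its square modulo $4$ equals its parity. After a correction of the visible biases, this neuron toggles every edge inside the support of $w$. Consequently, $m$ clique neurons produce the graph $\Gamma$ if $\sum_{\mu=1}^m w_\mu w_\mu^T$ agrees with $\Gamma$ off the diagonal, modulo $2$. Such decompositions are studied in graph theory as subgraph complementation systems [9].

A *star neuron*, taken from Refs. [4,7], has a center $j$ with $w_j=0$ and a large real parameter $S$. Together with a visible bias it gives

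$$
e^{-Sv_j}\Big(1+e^{S(2v_j-1)}(-1)^{w\cdot v}\Big)=(-1)^{v_j(w\cdot v)}\Big(1+e^{-S}(-1)^{w\cdot v}\Big). \tag{4}
$$

As $S\to\infty$, it toggles all edges between $j$ and the support of $w$.

## IV. RBM Representation for an Arbitrary Stabilizer Group

### A. The support

The direct construction of $\mathbf 1_A$ uses $n-p$ check neurons. When $p$ is small we can do better, because a test modulo $4$ can enforce two parity constraints at once.

**Lemma 4.** *Let $s\ge0$ be an integer with $p(p+1)/2+s(2p+3)\le n$. Then $\mathbf 1_A$ is proportional to a product of $n-p-s$ hidden factors with parameters in $\frac{\mathrm i\pi}2\mathbb Z$.*

*Proof.* By flipping bits, assume that $A$ is linear. Let $\lambda_i\in\mathbb F_2^p$ be the columns of a generator matrix of $A$. Choose a set $I$ of at most $p(p+1)/2$ coordinates whose matrices $\lambda_i\lambda_i^T$ span all $n$ such matrices. Outside $I$, choose disjoint sets $R_1,\dots,R_s$ of size $2p+3$.

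For each $\alpha\le s$ there is a set $S_\alpha$ with $R_\alpha\subseteq S_\alpha\subseteq R_\alpha\cup I$ and $\sum_{i\in S_\alpha}\lambda_i\lambda_i^T=0$. Hence the form

$$\langle v,v'\rangle_\alpha=\sum_{i\in S_\alpha}v_iv_i' \pmod 2$$

vanishes on $A\times A$.

Since $|R_\alpha|$ is odd, this form is nondegenerate on the $(2p+2)$-dimensional space of even-weight vectors supported on $R_\alpha$. Those that are orthogonal to $A$ form a subspace of dimension at least $p+2$, which is too large to be isotropic. It therefore contains $f_\alpha,f'_\alpha$ with $\langle f_\alpha,f'_\alpha\rangle_\alpha=1$.

Let $V$ be the span of $A$ and all the $f_\alpha,f'_\alpha$. Since $R_\beta\cap S_\alpha=\emptyset$ for $\beta\ne\alpha$, the coefficients of $f_\alpha$ and $f'_\alpha$ in $v\in V$ are

$$\sigma_\alpha=\langle v,f'_\alpha\rangle_\alpha,\qquad \sigma'_\alpha=\langle v,f_\alpha\rangle_\alpha .$$

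Thus $\dim V=p+2s$, and $A$ is the subspace of $V$ on which all these coefficients vanish.

Every $v\in V$ has even weight $|v|_\alpha$ on $S_\alpha$. The function $q_\alpha(v)=|v|_\alpha/2 \bmod 2$ on $V$ satisfies

$$q_\alpha(v+v')=q_\alpha(v)+q_\alpha(v')+\langle v,v'\rangle_\alpha .$$

The function $o_\alpha=\sigma_\alpha+\sigma'_\alpha+\sigma_\alpha\sigma'_\alpha$ satisfies the same identity. Their sum is therefore linear on $V$, say equal to $w_\alpha\cdot v$. On $V$ we obtain

$$
1+\mathrm i^{|v|_\alpha}(-1)^{w_\alpha\cdot v}=1+(-1)^{o_\alpha}. \tag{5}
$$

The left side is a hidden factor. The right side equals $2$ if $\sigma_\alpha=\sigma'_\alpha=0$ and vanishes otherwise. We use $n-p-2s$ check neurons to impose $v\in V$, followed by the $s$ neurons (5). ∎

### B. The phase

For $p\ge1$, at most $p-1$ clique neurons produce $\Gamma$, by the following standard elimination (cf. Ref. [9]). For $j=1,\dots,p-1$, toggle the clique consisting of $j$ and its current neighbors. This isolates $j$ and leaves the earlier vertices isolated.

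Combining cliques with stars saves more. The improvement step in the next proof is a linear-algebra form of the argument of Ascoli *et al.* [10] for the vertex-minor Ramsey number.

**Lemma 5.** *For $p\ge1$, at most $p-\log_2p+2$ clique and star neurons produce $\Gamma$ in the limit $S\to\infty$.*

*Proof.* The space $\Lambda=\{(x,\Gamma x)\}$ is Lagrangian in $(\mathbb F_2^2)^p$ with the standard symplectic form. A *frame* is a subspace $T=\bigoplus_iT_i$, where $T_i$ is one of the three lines $X=\langle(1,0)\rangle$, $Y=\langle(1,1)\rangle$, $Z=\langle(0,1)\rangle$ at site $i$. Put $\kappa=\dim(\Lambda\cap T)$. We show that if $p>2^{\kappa+1}$, then $\kappa$ can be increased by changing $T$ at three sites.

Each site defines a linear functional $\Lambda\cap T\to T_i\cong\mathbb F_2$. By pigeonhole, three of these coincide. Let $R$ be the corresponding sites, and put $T^\circ=\bigoplus_{i\notin R}T_i$. Then $K=\Lambda\cap T^\circ$ has dimension at least $\kappa-1$.

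The space $\Lambda'=\Lambda\cap(T^\circ)^\perp=(\Lambda+T^\circ)^\perp$ has dimension $3+\dim K$. Its projection to $R$ has kernel $K$ and isotropic image. The image is therefore a Lagrangian on three sites.

Every three-site Lagrangian meets some frame in dimension at least two. Indeed, up to permuting the lines at each site, it comes from a graph [11]. For a triangle, use $YYY$. Otherwise, use $X$ at two nonadjacent vertices and $Z$ at the third. Placing this frame on $R$ gives an intersection with $\Lambda$ of dimension at least $\dim K+2\ge\kappa+1$.

Iterating, we reach $\kappa\ge\log_2p-1$. Let $J=\{i:T_i\ne Z\}$, and let $D$ be the diagonal matrix on $J$ that marks the sites with $T_i=Y$. The vector $(x,\Gamma x)$ lies in $T$ exactly when $x$ is supported on $J$ and $(\Gamma_J+D)x=0$. So $\Gamma_J+D$ has rank $|J|-\kappa$.

By Lempel's theorem [12], a symmetric binary matrix of rank $h$ is a sum of at most $h+1$ matrices $ww^T$, which can be found in polynomial time. Thus $|J|-\kappa+1$ clique neurons produce the edges inside $J$. One star for each vertex outside $J$ produces the remaining edges. The total is at most $p-\kappa+1$. ∎

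### C. Counting the neurons

*Proof of Theorem 1.* If $p\ge1$, checks and cliques use at most $(n-p)+(p-1)$ neurons. If $p=0$, apply Lemma 4 with $s=1$. This proves (a).

If $p\le\sqrt n$, Lemma 4 allows $s\ge\frac14\sqrt n-2$, and adding the clique neurons gives a total of at most $n-s$. If $p>\sqrt n$, a CSS state needs only its $n-p$ checks. This proves (b).

For (c), when $p>\sqrt n$ we use $n-p$ checks and Lemma 5. When $p\le\sqrt n$ we use the preceding construction, with $s$ capped at $\lfloor\log_2n\rfloor$. In both cases there are at most $n-\frac12\log_2n+O(1)$ neurons.

To check stability, take $S=3\log n$ and shift the hidden biases by at most $\eta=n^{-6}$ in each component. The bounds on the real parts hold. Every clique and star factor has relative error $O(n^{-3})$, and so does every support factor on $A$. The amplitudes on $A$ therefore have relative error $O(n^{-2})$.

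Off $A$, each support factor that was zero is now at most $2\eta$ in modulus, and the others are at most $2+2\eta$. Each pattern of check values is shared by $4^s|A|\le n^2|A|$ strings. The relative weight off $A$ is thus

$$O\big(n^2\eta^2+n^2((1+\eta^2)^n-1)\big)=O(n^{-9}).$$

The infidelity is $O(n^{-4})$, as required. ∎

The construction is summarized below. Every step is linear algebra over $\mathbb F_2$ or a search over the $27$ frames on three sites.

**Algorithm 1.**

1. Compute the standard form $(A,c,\Gamma)$.
2. Build the support from check neurons, using Lemma 4 if $p\le\sqrt n$.
3. Build $\Gamma$ by clique elimination, or by Lemma 5 if $p>\sqrt n$ and stars are allowed.
4. Collect the single-site factors of Eqs. (2)–(4) into the visible biases.

**Example ($[[5,1,3]]$ code).** The logical $X$ eigenstate is the graph state of a five-cycle, represented in Ref. [5] with five hidden neurons. Elimination gives the cliques $\{1,2,5\}$, $\{2,3,5\}$ and $\{3,4,5\}$, so three neurons suffice:

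$$
\psi\propto\mathrm i^{\,v_1+2v_2+2v_3+v_4+3v_5}\big(1+\mathrm i(-1)^{v_1+v_2+v_5}\big)\big(1+\mathrm i(-1)^{v_2+v_3+v_5}\big)\big(1+\mathrm i(-1)^{v_3+v_4+v_5}\big).
$$

**Example (GHZ state).** The four-qubit GHZ state has three independent parity constraints. It is proportional to $(1+(-1)^{|v|})(1+\mathrm i^{|v|})$, where $|v|$ is the Hamming weight. The second neuron enforces two constraints, as in Eq. (5).

## V. Lower Bound on the Number of Hidden Neurons

We construct a code $\mathcal C$ of dimension $o(n)$ such that the average of $\log|F_j|$ over a coset of $\mathcal C$ depends essentially on just one parity check. A machine with few neurons then cannot suppress all the other cosets. All implied constants in this section are absolute, and $n$ is large.

### A. The code

Put

$$t=\lceil(\sqrt n/B)^{1/3}\rceil+1,\qquad d=\lfloor n/t\rfloor .$$

Arrange the coordinates in disjoint $t\times t$ grids, with fewer than $t^2$ left over. Let $\mathcal C$ be spanned by:

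- the indicator vectors of all rows and columns of the grids;
- the unit vectors of the leftover coordinates;
- the rows of a BCH check matrix, whose columns are $(\alpha,\alpha^2,\dots,\alpha^d)$ in binary, for $n$ distinct nonzero $\alpha\in\mathbb F_{2^{\lceil\log_2(n+1)\rceil}}$.

Then

$$k=\dim\mathcal C=O\big((n/t)\log n\big).$$

Any $d$ columns of the BCH matrix are independent, so every nonzero word of $\mathcal C^\perp$ has weight greater than $d$. Hence any $d$ coordinates are independent uniform bits on each coset $\mathcal C+y$.

The hard state is $\psi\propto\sum_{v\in\mathcal C}|v\rangle$. We write $\mathbb E_y$ for the average over $\mathcal C+y$.

### B. Characters on cosets

Give the torus $(\mathbb R/\mathbb Z)^n$ its Euclidean distance. Distinct points $u/2$ with $u\in\mathcal C^\perp$ are more than $\sqrt d/2$ apart. Set

$$
R=20t^2\log n,\qquad\rho=6\sqrt R,\qquad\delta=210\rho/\sqrt d=O\big(t^{3/2}\sqrt{\log n/n}\big).
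$$

Since $t^3=O(\sqrt n)$, we have $\delta=o(1)$. Call a point $\xi$ of the torus *resonant*, with *label* $u\in\mathcal C^\perp$, if it lies within $\rho$ of $u/2$. The label is unique. Define

$$\Delta_y(\xi)=\big|\mathbb E_ye^{2\pi\mathrm i\xi\cdot v}-\mathbb E_0e^{2\pi\mathrm i\xi\cdot v}\big| .$$

The next proof splits into cases of large and small variance, as is usual in work on pseudorandomness for product functions [13].

**Lemma 6.** *We have $\Delta_y(\xi)\le2n^{-10}$ unless $\xi$ is resonant with a label $u$ satisfying $u\cdot y=1$.*

*Proof.* Write $\xi=u'/2+\theta$, with $u'\in\{0,1\}^n$ and $|\theta_i|\le1/4$.

Suppose first that $\|\theta\|^2\ge R$. In each grid, pick a coordinate $i$ with the largest $|\theta_i|$. Independently flip its row and its column, each with probability $1/2$. Flip each leftover coordinate at random as well. These operations preserve the uniform distribution on any coset. For a fixed initial $v$, the average of the character over the flips factorizes.

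In one grid, the four values $\chi_{00},\chi_{01},\chi_{10},\chi_{11}$ have modulus one and satisfy

$$\frac{\chi_{00}\chi_{11}}{\chi_{01}\chi_{10}}=e^{\pm4\pi\mathrm i\theta_i},$$

because only coordinate $i$ is affected by both flips. Two of the values thus differ in angle by at least $2\pi|\theta_i|$. The squared modulus of their overall mean is at most $1-\frac14\sin^2(\pi\theta_i)\le e^{-\theta_i^2}$.

A leftover coordinate contributes a factor of modulus $|\cos\pi\xi_i|\le e^{-\theta_i^2/2}$. Altogether, on every coset,

$$\big|\mathbb E_ye^{2\pi\mathrm i\xi\cdot v}\big|\le e^{-\|\theta\|^2/(2t^2)}\le n^{-10}.$$

Now suppose that $\|\theta\|^2<R$. Up to a constant phase, the character equals $(-1)^{u'\cdot v}e^{\mathrm iX}$, where $X=\pi\sum_i\theta_i(2v_i-1)$. Put $\ell=\lceil40R\rceil$, so that $4\ell\le d$. Replace $e^{\mathrm iX}$ by its Taylor polynomial of degree $2\ell-1$. By $d$-wise independence and the Rademacher moment bound, the mean error on any coset is at most

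$$
\frac{\mathbb E_yX^{2\ell}}{(2\ell)!}\le\frac{(\pi^2R/2)^\ell}{\ell!}\le e^{-\ell}\le n^{-10}.
$$

The approximation is a linear combination of functions $(-1)^{u\cdot v}$ with $u$ at Hamming distance less than $2\ell$ from $u'$. Such a function averages to $(-1)^{u\cdot y}$ if $u\in\mathcal C^\perp$, and to zero otherwise. At most one dual word occurs. If one does, then $\xi$ is within $\sqrt R+\sqrt{2\ell}/2\le\rho$ of $u/2$. The lemma follows. ∎

The frequencies of one neuron are indexed by $\mathbb G=\mathbb R\times\mathbb Z$. Give $\mathbb G$ the product of Lebesgue and counting measure. For $\nu=(s,m)$ put $|\nu|=\max(|s|,|m|)$, and let $\mathbb G_L=\{\nu:|\nu|\le L\}$.

**Lemma 7.** *Let $\xi:\mathbb G\to(\mathbb R/\mathbb Z)^n$ be a continuous homomorphism, and let $L>0$. If $\xi(\nu)$ is resonant on more than a fraction $\delta$ of $\mathbb G_L$, then at most one nonzero label occurs in $\mathbb G_L$.*

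*Proof.* Let $f(\nu)$ be the distance from $\xi(\nu)$ to the subgroup $\frac12\mathcal C^\perp$. This function is continuous, even and subadditive. Let $\mathcal R=\{\nu\in\mathbb G_L:f(\nu)\le\rho\}$.

Choose a maximal family of disjoint translates $\mu+\mathcal R$ with $\mu\in\mathbb G_L$. Since $|\mathbb G_L+\mathbb G_L|\le4|\mathbb G_L|$, there are at most $4/\delta$ of them. By maximality, every $\nu\in\mathbb G_L$ lies in some $\mu+\mathcal R-\mathcal R$, and then $|f(\nu)-f(\mu)|\le2\rho$.

It follows that $f(\mathbb G_L)$ meets at most $20/\delta$ of the intervals $(j\rho,(j+1)\rho]$. So there is a number $\rho^*$ with

$$\rho\le\rho^*\le21\rho/\delta=\sqrt d/10$$

such that $f$ takes no value in $(\rho^*,\rho^*+\rho]$ on $\mathbb G_L$.

Let $\mathcal R^*=\{\nu\in\mathbb G_L:f(\nu)\le\rho^*\}$, and label its points by the nearest dual word. The gap in the values of $f$ has two consequences.

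1. If $(s,m)\in\mathcal R^*$, then by continuity every $(s',m)$ with $|s'|\le L$ lies in $\mathcal R^*$ and has the same label.
2. If $\nu\in\mathcal R^*$, $\nu'\in\mathcal R$ and $\nu\pm\nu'\in\mathbb G_L$, then $\nu\pm\nu'\in\mathcal R^*$. Its label is the sum of the two labels, because $2\rho^*+\rho<\sqrt d/2$.

Suppose that $(s_1,m_1),(s_2,m_2)\in\mathcal R$ have nonzero labels $u_1,u_2$. The origin has label zero, so $m_1,m_2\ne0$ by (1). By symmetry we may take both positive. Put $g=\gcd(m_1,m_2)$.

Consider a closed walk on the integers from $0$, with $m_2/g$ steps $+m_1$ and $m_1/g$ steps $-m_2$. Step up when the position is nonpositive, and down otherwise. The walk stays in $[-L,L]$. By (1) and (2), every point $(0,m)$ visited lies in $\mathcal R^*$, and each step adds $u_1$ or $u_2$ to its label. Hence

$$(m_2/g)u_1+(m_1/g)u_2=0\pmod 2 .$$

The two coefficients are not both even, so $u_1=u_2$. ∎

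### C. One parity check per neuron

Put $\eta=e^{-B}$, and let $\zeta$ be uniform on the square $|\mathrm{Re}\,\zeta|,|\mathrm{Im}\,\zeta|\le\eta$. For a neuron with $|\mathrm{Re}\,W_i|\le B$, define

$$G(v)=\mathbb E_\zeta\log\big|1+e^{b+\zeta+W\cdot v}\big| .$$

**Lemma 8.** *There is $u\in\mathcal C^\perp$ such that every $y$ with $u\cdot y=0$ satisfies*

$$|\mathbb E_yG-\mathbb E_0G|=O\big(Bt^2\sqrt{\log n/n}\big).$$

*Proof.* For real $x$, the Fourier series in $\varphi$ of $\log|1+e^{x+\mathrm i\varphi}|$ is

$$\max(x,0)-\sum_{m\ge1}\frac{(-1)^m}{m}e^{-m|x|}\cos m\varphi .$$

Using the Fourier integrals of $|x|$ and $e^{-m|x|}$, we rewrite it as

$$
\frac x2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos sx}{s^2}\,ds-\frac1{2\pi}\sum_{m\ne0}(-1)^m\int_{\mathbb R}\frac{e^{\mathrm i(sx+m\varphi)}}{s^2+m^2}\,ds .
$$

The series converges in $L^2$, so it can be averaged over $\zeta$ term by term. This multiplies the frequency $\nu=(s,m)$ by $\operatorname{sinc}(s\eta)\operatorname{sinc}(m\eta)$ and makes the series absolutely convergent. The term $x/2$ has the same mean on all cosets. With $\xi(s,m)=(s\,\mathrm{Re}\,W+m\,\mathrm{Im}\,W)/2\pi$, we obtain

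$$
|\mathbb E_yG-\mathbb E_0G|\le\int_{\mathbb G}\min\Big(1,\frac1{\eta|\nu|}\Big)\frac{\Delta_y(\xi(\nu))}{|\nu|^2}\,d\nu . \tag{6}
$$

We first remove three small contributions.

- If $|\nu|\le n^{-3}$, then $m=0$. The first two moments of $\mathrm{Re}\,W\cdot v$ agree on all cosets, so $\Delta_y\le(|s|nB)^3$. This range contributes $O(1/n)$.
- The range $|\nu|>L_1:=n/\eta$ contributes $O(1/(\eta L_1))=O(1/n)$, using $\Delta_y\le2$.
- Between these ranges, $\int d\nu/|\nu|^2=O(n^3)$. By Lemma 6, the points that are not resonant with a label $u$ satisfying $u\cdot y=1$ contribute $O(n^{-7})$.

It remains to choose $u$ and bound the other resonant points. Put $L_0=\sqrt{d/n}/B<1$. For $|\nu|\le L_0$, the point $\xi(\nu)$ is within $\sqrt d/2\pi$ of zero, so no nonzero label occurs.

Consider the scales $L=2^jL_0$, $j\ge0$, up to the first one exceeding $L_1$. There are $O(B)$ of them. Let $L^*$ be the largest at which the resonant fraction of $\mathbb G_L$ exceeds $\delta$, or $L_0$ if there is none. By Lemma 7, at most one nonzero label occurs in $\mathbb G_{L^*}$. Take this label as $u$, or take $u=0$ if none occurs.

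If $u\cdot y=0$, none of the remaining points lies in $\mathbb G_{L^*}$. At each larger scale $L$, the resonant points of $\mathbb G_L\setminus\mathbb G_{L/2}$ contribute

$$O\big(\delta|\mathbb G_L|/L^2\big)=O\big(\delta(1+1/L)\big)$$

to (6). Summing over the scales gives $O(\delta(B+1/L_0))=O(\delta B\sqrt t)$, which is the stated bound. ∎

### D. Completing the bound

*Proof of Theorem 2.* Take a $B$-stable representation of $\psi$. We may assume $M\le n$. Shift its hidden biases by independent copies of $\zeta$, and let $\Phi$ be the resulting normalized random state. We write $\mathbb E$ for the average over these shifts.

Let $u_1,\dots,u_M$ be the words given by Lemma 8, and put

$$V=\{y:u_j\cdot y=0\text{ for all }j\}.$$

Then $V\supseteq\mathcal C$ and $\dim V\ge n-M$. The space $V$ is a union of cosets of $\mathcal C$. The visible biases and the normalization contribute equally to the mean of $\log|\Phi|$ on all cosets. Lemma 8 therefore gives

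$$
\mathbb E\,\mathbb E_{v\in V}\log|\Phi(v)|\ge\mathbb E\,\mathbb E_{v\in\mathcal C}\log|\Phi(v)|-O\big(Bt^2\sqrt{n\log n}\big). \tag{7}
$$

By Jensen's inequality, the left side is at most $-\frac12\log|V|$.

We next bound the average over $\mathcal C$ from below. For every shift, $\Phi$ is within squared distance $2n^{-2}$ of a phase multiple of $\psi$. Thus $|\Phi(v)|\ge\frac12|\mathcal C|^{-1/2}$ on all but a fraction $8n^{-2}$ of $\mathcal C$. At the exceptional strings, the bounds on the real parts give

$$
\log|\Phi(v)|\ge-\tfrac12\log|\mathcal C|-O(n^2B)-\sum_jY_j(v),\qquad Y_j=\max(0,-\log|F_j|),
$$

where $F_j$ denotes the shifted factor.

If $|1+e^z|\le\tau\le\frac12$, then $z$ is within $2\tau$ of an odd multiple of $\mathrm i\pi$. For fixed $v$, it follows that

$$\Pr\big(|F_j(v)|\le\tau\big)\le\pi\tau^2/\eta^2 ,$$

and hence $\mathbb E\,Y_j(v)^2=O(B^2)$. By Cauchy–Schwarz, each $Y_j$ contributes $O(B/n)$ to the average through the exceptional strings. Consequently,

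$$
\mathbb E\,\mathbb E_{v\in\mathcal C}\log|\Phi(v)|\ge-\tfrac12\log|\mathcal C|-O(B).
$$

Substituting this into (7) yields

$$
n-M\le\dim V\le k+O\big(Bt^2\sqrt{n\log n}\big)=O\big(n^{5/6}B^{1/3}\log n\big). \qquad ∎
$$

## VI. The Number of Connections

We now prove Theorem 3. Let $r=n-p$. Up to sign, the stabilizer group contains $2^r$ operators of $Z$ type. For a random state, each nonidentity Pauli operator occurs, up to sign, with probability $1/(2^n+1)$. So the mean of $2^r$ is less than $2$, and with probability $1-o(1)$ we have $2^r\le\sqrt n$. We assume this from now on.

### A. Construction

The $r$ check neurons need $O(n\log n)$ connections. Pad $\Gamma$ with isolated vertices so that it has $n$ vertices. We adapt the grouping by neighborhoods used for biclique partitions; see Ref. [14] and the references there.

Split the vertices into blocks of size $b=\lceil n/\log_2^2n\rceil$, with the last block possibly smaller. Split each block into at most $\lceil b/h\rceil$ parts of size at most

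$$h=\lfloor\log_2n-4\log_2\log_2n\rfloor .$$

Consider two blocks $P<P'$, a part $Y\subseteq P'$, and a nonempty set $Q\subseteq Y$. Add a clique neuron on the union of $Q$ with those vertices of $P$ whose neighborhood in $Y$ is exactly $Q$. These neurons toggle each edge between different blocks exactly once, and toggle no other pair between different blocks.

For fixed $P$ and $Y$, they use at most $b+h2^h=(1+o(1))b$ connections. The total is

$$
(1+o(1))\cdot\frac12\Big(\frac nb\Big)^2\cdot\frac bh\cdot b=\Big(\frac12+o(1)\Big)\frac{n^2}{\log_2n}.
$$

Finally, correct every wrong pair inside a block with a two-vertex clique neuron. This adds at most $nb=o(n^2/\log n)$ connections.

### B. Optimality

We count the sign patterns that a sparse machine can produce, using the dimension argument of Rónyai, Babai and Ganapathy [15].

Condition on the support $A$, and flip bits so that it is linear. Group the coordinates by their columns in an $r\times n$ check matrix of $A$. Within each group, take the vectors $e_i+e_{i'}$ for consecutive coordinates $i,i'$. This gives at least $n-\sqrt n$ independent *test vectors* in $A$. Each coordinate occurs in at most two of them, so there are $N=(\frac12-o(1))n^2$ pairs $\{z,z'\}$ of test vectors with disjoint supports.

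For each such pair, set

$$
K_{zz'}=\frac{\psi(0)\,\psi(z+z')}{\psi(z)\,\psi(z')} .
$$

By Eq. (2), $K_{zz'}=(-1)^{x^T(\Gamma+\operatorname{diag}c)x'}$, where $x,x'$ are the free bits of $z,z'$. Modulo $2$, the matrix $\Gamma+\operatorname{diag}c$ is a uniformly random symmetric matrix. Hence $K$ is uniform on $\{\pm1\}^N$.

Now fix the connections of a machine, and let $w_j\ge1$ be the number at neuron $j$. The visible biases cancel in $K_{zz'}$. A neuron with $\beta=e^b$ and $\omega_i=e^{W_i}$ contributes the factor

$$
\frac{(1+\beta)(1+\beta\Omega_z\Omega_{z'})}{(1+\beta\Omega_z)(1+\beta\Omega_{z'})},\qquad\Omega_z=\prod_i\omega_i^{z_i}. \tag{8}
$$

This factor is $1$ unless both test vectors meet the support of the neuron. If the neuron has $w$ connections, at most $2w$ test vectors do so.

Consider any product of distinct variables $K_{zz'}$. Multiply the contribution of this neuron by $\prod_z(1+\beta\Omega_z)^{2w}$, where $z$ runs over those test vectors. The result is a polynomial of degree at most $4w$ in each of the $w$ variables $\omega_i$, and at most $4w^2$ in $\beta$. Such polynomials form a space of dimension at most

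$$(4w+1)^w(4w^2+1)\le(25w)^w .$$

The multilinear polynomials in $K$, viewed as rational functions of the parameters, therefore span a space of dimension at most $\prod_j(25w_j)^{w_j}$.

For each sign pattern attained by these machines, exactly or in a limit, take the multilinear polynomial that is $1$ at that pattern and $0$ at all other sign patterns. These polynomials are linearly independent as functions of the parameters, since a linear relation would persist in the limits. The dimension above thus bounds the number of attained patterns.

There are $2^E$ sequences of positive integers $w_j$ with sum at most $E$. For each sequence, there are at most $\prod_j(en/w_j)^{w_j}$ choices of connections. In a limit representation, we can pass to a subsequence with fixed connections. Machines with at most $E$ connections therefore attain at most $(50en)^E$ sign patterns.

For $E=\lfloor(N-n)/\log_2(50en)\rfloor$, this is at most a fraction $2^{-n}$ of all patterns. Since $E=(\frac12-o(1))n^2/\log_2n$, Theorem 3 follows. ∎

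## VII. Conclusions and Discussions

Every stabilizer state has an exact RBM representation with fewer hidden neurons than qubits when $n\ge3$, and diverging weights are not needed for this. Among stable machines, no hidden-neuron density below one suffices. The states that force this have only $o(n)$ bits of entanglement across every cut, since their support has size $2^{o(n)}$. For typical stabilizer states, the number of connections is determined asymptotically with no assumption on the parameters.

Several questions remain open.

1. Theorem 2 uses stability. We have not proved the bound $n-o(n)$ for exact machines with unrestricted parameters, whose zeros may depend on arbitrarily fine tuning.
2. The second-order term is undetermined. For $B=6\log n$, the worst-case saving $n-M$ lies between $\frac12\log_2n-O(1)$ and $n^{5/6+o(1)}$. The polynomial bound on the vertex-minor Ramsey number conjectured in Ref. [10] would replace the logarithm in Lemma 5 by a power of $p$.
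3. Theorems 1 and 3 use different machines. The trade-off between hidden neurons and connections is not known.
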